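# Curvature Sets the Exact Threshold for Learning Performatively Optimal Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative reinforcement learning, rewards and transitions respond to the deployed policy. The known guarantee for reaching a performatively optimal (PO) policy requires a regularizer that dominates both the sensitivity and the curvature of this response, so that every stationary policy is optimal. We show that the sensitivity need not be dominated, and we determine **the exact regularization threshold $\lambda_c$ for learning a PO policy**. For a given discount factor and action set, it depends only on the curvature.

Above $\lambda_c$ the objective can have bad local maxima. Nevertheless, a restarted single-sample natural policy gradient method finds a global $\epsilon$-PO policy in polynomial time at any fixed sensitivity. The sensitivity affects the degree of the polynomial, and we prove that it must. Below $\lambda_c$, every algorithm needs exponentially many deployments to reach a certain constant accuracy. For fixed transitions we also find the exact suboptimality attainable in polynomial time below the threshold, namely $(\lambda_c-\lambda)\log|\mathcal A|$, provided $\lambda_c\log|\mathcal A|\le1$. The convergence proof compares the algorithm with an ideal run that samples from the unknown optimal policy, and shows that the relative entropy between the two runs is only logarithmic in their length.

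## 1 Introduction

A deployed policy often changes the environment in which it acts. Users adapt to a recommender, and drivers adapt to an autonomous vehicle. Mandal et al. (2023) model this by letting the transition kernel $p_\pi$ and reward $r_\pi$ depend on the policy $\pi$. The goal is a *performatively optimal (PO)* policy, which has the highest value once the response is taken into account. Most results concern a different target, performative stability (Mandal et al., 2023; Rank et al., 2024; Mandal, 2026).

Chen and Huang (2025) gave the first algorithm that converges to a PO policy. They assume *regularizer dominance*: the entropy coefficient $\lambda$ must exceed a sum of terms involving the first derivatives (sensitivity) and second derivatives (curvature) of the response. This condition excludes bad local maxima. It therefore excludes even simple popularity effects, in which several different policies reinforce themselves. The policy gradient method of Basu et al. (2025) does not need dominance, but its guarantee has a nonvanishing error. This leaves the following question.

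> **Q:** *Can a PO policy be learned efficiently without regularizer dominance, and where exactly does this become impossible?*

### 1.1 Our Contributions

We answer both parts. Let $\kappa_r$ and $\kappa_p$ be the curvatures of the reward and transition responses (Section 3.1), and let $H=1/(1-\gamma)$. The threshold is
$$
\lambda_c=\frac{\kappa_r+\gamma H\kappa_p}{1-\gamma H\kappa_p\log|\mathcal A|},\tag{1}
$$
with $\lambda_c=\infty$ if the denominator is not positive.

- We prove an inequality that replaces gradient dominance and has no sensitivity term (Theorem 1). For example, with fixed transitions, all smooth rewards that are concave in the occupancy measure have $\lambda_c=0$.

- For $\lambda>\lambda_c$, we find a global $\epsilon$-PO policy from on-policy samples in polynomial time (Theorem 2). Under regularizer dominance our bound is polynomial in all parameters, whereas the earlier bound is exponential in the horizon.

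- For $\lambda<\lambda_c$, we prove that $e^{\Omega(|\mathcal S|)}$ deployments are necessary, even with exact feedback (Theorem 3). For fixed transitions, the upper and lower bounds on the attainable suboptimality coincide. This includes the unregularized case $\lambda=0$.

- We show that the degree of our polynomial, which is quadratic in the sensitivity, has the optimal order in that parameter (Theorem 4).

## 2 Preliminary: Performative Reinforcement Learning

### 2.1 Problem Formulation

The state and action sets $\mathcal S,\mathcal A$ have sizes $S$ and $A\ge2$, and $\mathcal X=\mathcal S\times\mathcal A$. The initial distribution is $\rho$ and the discount factor is $\gamma\in(0,1)$. Let $\Pi$ be the set of stationary policies, let $\Pi_\Delta$ contain those with all entries at least $\Delta$, and write $\pi_s=\pi(\cdot|s)$.

Deploying $\pi$ produces a kernel $p_\pi$ and a reward $r_\pi:\mathcal X\to[0,1]$. Both are unknown, continuously differentiable functions of $\pi$. The occupancy measure $d=d_{\pi,p}$ is determined by the flow equation
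$$
d(s,a)=d(s)\pi(a|s),\qquad d(s')=(1-\gamma)\rho(s')+\gamma\sum_{x\in\mathcal X}d(x)p(s'|x).\tag{2}
$$
Put $d_\pi=d_{\pi,p_\pi}$. For $\lambda\ge0$, the objective is
$$
F(\pi)=\sum_{s,a}d_\pi(s,a)\big[r_\pi(s,a)-\lambda\log\pi(a|s)\big].
$$
This is $1-\gamma$ times the performative value function of Chen and Huang (2025).

**Definition 1 (PO).** A policy $\pi$ is *$\epsilon$-PO* if $F(\pi)\ge F^*-\epsilon$, where $F^*=\max_\Pi F$.

After deploying $\pi$, the learner may draw independent *samples* $(s,a,r,s')$. Here $(s,a)\sim d_\pi$, $s'\sim p_\pi(\cdot|s,a)$, and $r\in[0,1]$ has mean $r_\pi(s,a)$. A sample is the last step of an episode that stops with probability $1-\gamma$ after each step. Running time counts operations on real numbers.

### 2.2 The Existing Guarantee under Regularizer Dominance

Chen and Huang (2025) assume that $p_\pi$ and $r_\pi$ are $\epsilon_p$- and $\epsilon_r$-Lipschitz in Euclidean norm, that their entries have $S_p$- and $S_r$-Lipschitz gradients, and that $d_{\pi,p}(s)\ge D$ always. Their dominance condition is
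$$
\frac{D\lambda}{1-\gamma}\ge\frac{6\gamma S(1+\lambda\log A)}{D(1-\gamma)^3}\Big[\epsilon_p(\sqrt A+\gamma\epsilon_p\sqrt S)+S_p(1-\gamma)\Big]+\frac{S_r(1-\gamma)+4\epsilon_r(\sqrt A+\epsilon_p\sqrt S)}{D^2(1-\gamma)^2}.\tag{3}
$$
Under (3), stationary policies are PO, and their zeroth-order Frank–Wolfe algorithm finds an approximately stationary policy. Without (3), stationarity is not enough.

**Example 1.** Take one state, $r_\pi(1)=\pi(1)$, $r_\pi(2)=\pi(2)/2$ and $\lambda=0.1$. As a function of $\pi(1)$, the objective satisfies $F(0)=1/2>F(1/3)$. It thus has a local maximum in $[0,1/3)$, whose value is below $0.57$. However, $F(1)=1$.

## 3 Sensitivity and Curvature of the Response

### 3.1 Assumptions

For $y=(s,a)$, let $v_y$ be the direction that equals $e_a-\pi_s$ at state $s$ and vanishes at other states. For a scalar or vector function $f$ of the policy, write $\partial f(\pi)[v]$ for its directional derivative. Its *natural derivative* is
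$$
\mathcal N_yf=\partial f(\pi)[v_y]\,/\,d_\pi(s).
$$
This is the effect on $f$ of favoring action $a$, per unit of occupancy at $s$. For a second policy $\pi'$, define
$$
K(\pi'\|\pi)=\sum_sd_{\pi'}(s)\,\mathrm{KL}(\pi'_s\|\pi_s),\qquad \xi_s=\frac{d_{\pi'}(s)}{d_\pi(s)}(\pi'_s-\pi_s),
$$
$$
\mathcal Rf=f(\pi')-f(\pi)-\partial f(\pi)[\xi]=f(\pi')-f(\pi)-\sum_yd_{\pi'}(y)\,\mathcal N_yf.\tag{4}
$$
The direction $\xi$ comes from Chen and Huang (2025). It is the initial velocity of their path from $\pi$ to $\pi'$, obtained by mixing occupancy measures. With fixed transitions, $\mathcal Rf$ is the usual Taylor remainder of $f$ as a function of the occupancy measure.

The following assumptions are made for all $x,y\in\mathcal X$, all $\pi$ with positive entries, and all $\pi'\in\Pi$. We abbreviate $K=K(\pi'\|\pi)$. All constants are finite and nonnegative, and $L_r>0$.

**Assumption 1 (Sensitivity).** $|\mathcal N_yr(x)|\le L_r$, $\ \frac12\|\mathcal N_yp(\cdot|x)\|_1\le L_p$, and $\mathrm{KL}(d_{\pi'}\|d_\pi)\le\Gamma K$.

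**Assumption 2 (Curvature).** $-\kappa_-K\le\mathcal Rr(x)\le\kappa_rK$ and $\frac12\|\mathcal Rp(\cdot|x)\|_1\le\kappa_pK$.

**Assumption 3 (Coverage).** $d_{\pi'}(s)\ge D>0$ for every state $s$.

We never require $L_r,L_p,\Gamma$ or $\kappa_-$ to be small. Set
$$
B=H(1+\lambda\log A),\qquad L=L_r+\gamma BL_p,\qquad \mu=\lambda-\kappa_r-\gamma B\kappa_p.
$$
The margin $\mu$ has the sign of $\lambda-\lambda_c$. When $\mu>0$, also set
$$
\Lambda=\Gamma L^2/\mu^2.
$$

The first proposition computes these constants when the environment responds to the behavior that the policy generates. The constants it gives do not depend on $S$, $A$ or $D$.

**Proposition 1 (Responses to occupancy).** *Suppose $r_\pi(x)=\mathsf r_x(d_\pi)$ and $p_\pi(\cdot|x)=\mathsf p_x(d_\pi)$, for continuously differentiable maps on the simplex over $\mathcal X$. Using $\ell_1$ norms throughout, assume the following for all $x,d,d'$, with $\delta=d'-d$.*

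- *$\mathsf r_x$ is $\ell_r$-Lipschitz and $\mathsf p_x$ is $\ell_p$-Lipschitz, with $\theta:=\gamma H\ell_p<1$.*
- *The first-order Taylor remainder of $\mathsf r_x$ lies in $[-\frac{\sigma_-}2\|\delta\|^2,\frac{\sigma_r}2\|\delta\|^2]$, and that of $\mathsf p_x$ has norm at most $\frac{\sigma_p}2\|\delta\|^2$.*
- *$\mathrm{KL}(\mathsf p_x(d')\|\mathsf p_x(d))\le c_p\|\delta\|^2$.*

*Put $J=H/(1-\theta)^2$ and $c=\gamma H(2\ell_p+\sigma_p)/(1-\theta)$. Then Assumptions 1–2 hold with*
$$
\kappa_r=J(\sigma_r+c\ell_r),\qquad \kappa_-=J(\sigma_-+c\ell_r),\qquad \kappa_p=\tfrac12J(\sigma_p+c\ell_p),
$$
$$
L_r=\frac{2H\ell_r}{1-\theta},\qquad L_p=\frac{H\ell_p}{1-\theta},\qquad \Gamma=H(1+2\gamma c_pJ).
$$

**Remark.** The condition $\theta<1$ makes (2) a contraction, so the self-consistent $d_\pi$ is well defined. With fixed transitions, $\lambda_c=H\sigma_r$ whatever the value of $\ell_r$. In particular, $\lambda_c=0$ for affine or concave rewards, including Example 1. If rewards and transitions are both affine, then $\lambda_c=O(\ell_p(\ell_r+\ell_p))$ for fixed $\gamma,A$ and small sensitivities. This is quadratic in the sensitivities, while (3) is linear in them.

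Our setting also contains the whole regime of regularizer dominance.

**Proposition 2.** *Under the assumptions of Section 2.2, Assumptions 1–3 hold. If (3) holds too, the constants can be chosen so that $\mu\ge\lambda/2$ and $\Lambda\le1/(2S)$.*

### 3.2 A Replacement for Gradient Dominance

Fix a positive policy $\pi$ and freeze its environment. Its regularized value functions satisfy
$$
Q_\pi(s,a)=r_\pi(s,a)-\lambda\log\pi(a|s)+\gamma\langle p_\pi(\cdot|s,a),V_\pi\rangle,\qquad V_\pi(s)=\langle\pi_s,Q_\pi(s,\cdot)\rangle.
$$
Entropies lie in $[0,\log A]$, so $0\le V_\pi\le B$. For each pair $x$, define
$$
f_{\pi,x}(\pi')=r_{\pi'}(x)+\gamma\langle p_{\pi'}(\cdot|x),V_\pi\rangle,\qquad W^x_\pi(y)=\mathcal N_yf_{\pi,x},
$$
where the derivative is taken at $\pi'=\pi$. We call $W^x_\pi(y)$ the *externality* of the decision $y$ on the pair $x$.

**Theorem 1.** *Under Assumptions 1–3, $|W^x_\pi(y)|\le L$. Moreover, for every positive $\pi$ and every $\pi'\in\Pi$,*
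$$
F(\pi')-F(\pi)+\mu K(\pi'\|\pi)\le\sum_sd_{\pi'}(s)\Big\langle\pi'_s-\pi_s,\ Q_\pi(s,\cdot)+\mathbb E_{x\sim d_{\pi'}}W^x_\pi(s,\cdot)\Big\rangle.\tag{5}
$$

**Implications of Theorem 1.** Up to a constant at each state, the natural gradient of $F$ is $Q_\pi+\mathbb E_{x\sim d_\pi}W^x_\pi$. The vector in (5) differs from it only in the law of $x$. For $\mu>0$, bad local maxima therefore have a single cause: the gradient averages externalities over the pairs that the *current* policy visits. Averaging over the pairs that an *optimal* policy visits would always give a direction of progress.

## 4 Restarted Single-Sample Natural Policy Gradient

Throughout this section, Assumptions 1–3 hold and their constants are known. For $\mu>0$ and $\epsilon,\eta\in(0,1)$, set
$$
\zeta=\frac\epsilon{200},\qquad \Delta=\frac{\zeta}{A(B+2L)},\qquad G=B+L+\lambda\log\frac1\Delta,\qquad \beta=\frac{L^2}{G^2},
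$$
$$
\alpha_t=\frac2{\mu(t+1)},\qquad T=\Big\lceil\frac{20G^2}{\mu\epsilon}\Big\rceil,\qquad R=\Big\lceil4T^{10\Lambda}\log\frac2\eta\Big\rceil.\tag{6}
$$

### 4.1 Externality Estimation

The externality on a given pair can be estimated by finite differences.

**Proposition 3.** *Let $\mu>0$, $\pi\in\Pi_\Delta$ and $x\in\mathcal X$. Using $SA+1$ deployments, and $\mathrm{poly}(S,A,G,\kappa_-,1/D,1/\epsilon)$ samples and time, one can compute $\widehat Q\in[0,G]^{\mathcal X}$ and $\widehat W\in[-L,L]^{\mathcal X}$ with*
$$
\mathbb E\|\widehat Q-Q_\pi\|_\infty\le\zeta,\qquad \mathbb E\|\widehat W-W^x_\pi\|_\infty\le\zeta.
$$
*The estimate $\widehat Q$ does not use $x$.*

### 4.2 The Algorithm and Its Convergence

> **Algorithm 1.** Perform $R$ independent runs. Each starts at the uniform policy $\pi_1$ and repeats the following for $t=1,\dots,T$.
>
> 1. Deploy $\pi_t$ and draw $b_t\sim\mathrm{Bernoulli}(\beta)$.
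> 2. If $b_t=1$, draw **one** pair $x_t\sim d_{\pi_t}$.
> 3. From fresh samples, compute $\widehat Q_t\approx Q_{\pi_t}$ by Proposition 3. If $b_t=1$, also compute $\widehat W_t\approx W^{x_t}_{\pi_t}$. Otherwise set $\widehat W_t=0$.
> 4. Put $g_t=\widehat Q_t+\widehat W_t/\beta$ and update
> $$\pi_{t+1}(a|s)=\max\big\{\Delta,\ c_s\,\pi_t(a|s)\,e^{\alpha_tg_t(s,a)}\big\},$$
> where $c_s$ makes the entries sum to one.
>
> **Output.** For each of the $RT$ iterates $\pi_t$, average $r-\lambda\log\pi_t(a|s)$ over $\lceil8G^2\epsilon^{-2}\log(4RT/\eta)\rceil$ fresh samples. Return the iterate with the largest average.

**Theorem 2.** *If $\lambda>\lambda_c$, Algorithm 1 returns an $\epsilon$-PO policy with probability at least $1-\eta$. It uses at most $RT(SA+2)$ deployments. Its samples and time are at most*
$$
T^{10\Lambda}\cdot\mathrm{poly}\big(S,A,G,\kappa_-,\Lambda,1/D,1/\mu,1/\epsilon,\log(1/\eta)\big).
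$$
*Given the constants in Assumptions 1–2, neither $T$ nor $R$ depends on $S$ or $D$.*

**Corollary 1.** *Let $0\le\lambda\le\lambda_c<\infty$, and fix $\epsilon>0$ and all parameters except $S$ and $D$. With probability at least $1-\eta$, a $\big((\lambda_c-\lambda)\log A+\epsilon\big)$-PO policy can be found with $\mathrm{poly}(S,1/D)$ samples and time.*

**Comparison with Existing Works.** Theorem 2 covers objectives with bad local maxima, for which convergence to a stationary policy does not give optimality. Under (3), Proposition 2 gives $T^{10\Lambda}\le T^{5/S}$, so the cost is polynomial in every parameter. The number of evaluations prescribed by Chen and Huang (2025) contains the factor $\pi_{\min}^{-3}\ge A^{3H}e^{3H/\lambda}$. Their method needs only value estimates, while ours also uses the observed transitions and rewards.

**Intuition and Novelty for Proving Theorem 2.** Consider an ideal run in which Step 2 samples from the occupancy measure of an optimal policy $\pi^*$. By Theorem 1, this run behaves like mirror ascent on a strongly concave function, so $K(\pi^*\|\pi_t)=O(1/t)$ in expectation.

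As the ideal run converges, its samples become harder to distinguish from on-policy samples. Step $t$ contributes only $O(\Lambda/t)$ to the relative entropy between the ideal and real runs, for a total of $O(\Lambda\log T)$. A real run therefore succeeds with probability at least $\frac14T^{-O(\Lambda)}$.

The single sample in Step 2 supplies the exploration. Averaging many pairs would recover the exact gradient, which can be trapped. The coin $b_t$ ensures that the exponent depends on the size $L$ of the externalities and not on the larger range $G$.

## 5 Lower Bounds

Our lower bounds allow unlimited computation and stronger feedback. An *exact query* at $\pi$ returns $p_\pi$, $r_\pi$ and their first derivatives. One such query can simulate any number of samples from that deployment.

Call a class of instances *exponentially hard at accuracy $\epsilon$* if the following holds for some $c>0$ and every $n$. The class contains a finite family with $O(n)$ states and coverage $D\ge c/n$. On a uniformly random member, every algorithm with $N$ exact queries returns an $\epsilon$-PO policy with probability at most $(N+1)e^{-cn}$.

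**Theorem 3.** *Fix $\gamma\in(0,1)$, $A\ge2$, $\kappa_r>0$ and $\kappa_p\ge0$.*

*(a) If $0\le\lambda<\lambda_c$, there are $\epsilon>0$ and finite $L_r,L_p$ such that the class defined by Assumptions 1–2, with $\kappa_-=\kappa_r$ and $\Gamma=2$, is exponentially hard at accuracy $\epsilon$.*

*(b) If in addition $\kappa_p=0$ and $\kappa_r\log A\le1$, then (a) holds for every $\epsilon<(\lambda_c-\lambda)\log A$, with fixed transitions.*

*(c) The model of Proposition 1 with fixed transitions, two actions, $\sigma_-=\sigma_r$ and any $\ell_r>0$ is exponentially hard at some positive accuracy whenever $0\le\lambda<H\sigma_r$.*

**Implications of Theorem 3.** For $\kappa_r>0$, Theorem 2, Corollary 1 and part (a) give a dichotomy. Every fixed accuracy is attainable at cost $\mathrm{poly}(S,1/D)$, at every fixed sensitivity, **if and only if $\lambda\ge\lambda_c$**. Part (b) shows that the error in Corollary 1 is exact for fixed transitions. Part (c) shows that the threshold is also exact when curvature is measured by ordinary $\ell_1$ smoothness.

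**Intuition and Novelty for Proving Theorem 3.** We hide one action at each state. The response is flat until the policy agrees with the hidden actions more often than chance. It then grows like the binary relative entropy of the agreement, which is also what the regularizer charges. Comparing the two coefficients gives the exact constant.

To obtain the denominator of (1), the transition response moves mass between two absorbing states. A linear reward response makes the optimal policy almost deterministic at the worse of them. Their values then differ by almost the full range $B$.

Above the threshold, the exponent in Theorem 2 must grow with $\Lambda$.

**Theorem 4.** *Let $k\ge2$ be a power of two, $0<\lambda\le1/(2\sqrt k)$ and $0<\epsilon\le\lambda/(2^{13}k)$. There is a finite family with $k$ states, two actions and fixed transitions that satisfies Assumptions 1–3 with*
$$
\Gamma=1,\qquad D=1/k,\qquad \kappa_r=\kappa_-=\lambda/2,\qquad L=2\lambda\sqrt k,
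$$
*so that $\Lambda=16k$. On a uniformly random member, every algorithm with $N$ exact queries finds an $\epsilon$-PO policy with probability at most $(N+1)(2^{13}k\epsilon/\lambda)^{\Lambda/128}$.*

## 6 Conclusion

Curvature determines whether a PO policy can be learned in polynomial time, and sensitivity determines the degree of the polynomial. The tractable regime is larger than the regime of gradient dominance and includes objectives with bad local maxima. We have not optimized the polynomial factors or the dependence of the exponent on $\Gamma$. The exact attainable suboptimality below the threshold remains open for $\kappa_p>0$.

# Appendix

## A Related Works

**Performative Prediction.** Perdomo et al. (2020) introduced the supervised problem. Miller et al. (2021) reach its optimum when strong convexity dominates sensitivity. Izzo et al. (2021) estimate the response by finite differences, as we do. Jagadeesan et al. (2022) avoid convexity at a cost exponential in a zooming dimension. Anagnostides et al. (2026) prove a computational transition for *stability*, governed by sensitivity.

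**Policy Optimization.** The identity behind Theorem 1 is the performance difference lemma of Kakade and Langford (2002), of which Basu et al. (2025) give a performative version. Our potential function follows Agarwal et al. (2021) and Lan (2023), and the step sizes follow Lacoste-Julien et al. (2012). Measuring curvature against a divergence is the idea of relative smoothness (Bauschke et al., 2017).

**Nonconvex Optimization.** Lascu and Majka (2025) treat entropic mean-field problems with enough regularization to give a contraction. Guessing a few samples from an unknown solution is a classical route to approximation schemes (Arora et al., 1995; Lipton et al., 2003). Koehler et al. (2022) handle Ising models with a few unstable directions. Urn processes are known to reach their stable limits with positive probability under suitable conditions (Hill et al., 1980), and relative entropy is known to govern the cost of importance sampling (Chatterjee and Diaconis, 2018). Our argument uses the convergence rate of the ideal run to bound its own relative entropy from the real run. The lower bounds use the standard devices of hidden bumps (Nemirovski and Yudin, 1983) and hiding by concentration (Feige et al., 2011).

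## B Supporting Lemmas

We write $d_{\mathcal S}$ for the state marginal of $d$, and $\mathrm{kl}$ for binary relative entropy.

**Lemma 1.** *Let $d=d_{\pi,p}$ and $d'=d_{\pi',p'}$. Then*
$$
\|d'_{\mathcal S}-d_{\mathcal S}\|_1\le\gamma H\Big(\max_s\|\pi'_s-\pi_s\|_1+\max_x\|p'(\cdot|x)-p(\cdot|x)\|_1\Big),\tag{7}
$$
$$
\mathrm{KL}(d'\|d)\le H\sum_sd'(s)\,\mathrm{KL}(\pi'_s\|\pi_s)+\gamma H\sum_xd'(x)\,\mathrm{KL}\big(p'(\cdot|x)\|p(\cdot|x)\big).\tag{8}
$$

*Proof.* Subtracting the flow equations bounds $\|d'_{\mathcal S}-d_{\mathcal S}\|_1$ by $\gamma$ times the sum of itself and the two maxima. This gives (7).

For (8), consider a state–action trajectory that stops with probability $1-\gamma$ after each action. By the chain rule, the right side is the relative entropy between the two trajectory laws. The last pairs have laws $d'$ and $d$, so data processing applies. ∎

**Lemma 2.** *Let $u,\nu$ be distributions on $\mathcal A$ with entries at least $\Delta$, where $0<\Delta<1/A$. Let $\nu^+(a)=\max\{\Delta,c\,\nu(a)e^{\alpha g(a)}\}$, with $c$ chosen to normalize it. Then*
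$$
\mathrm{KL}(u\|\nu^+)\le\mathrm{KL}(u\|\nu)-\alpha\langle u-\nu,g\rangle+\tfrac18\alpha^2(\max g-\min g)^2.
$$

*Proof.* Let $\tilde\nu\propto\nu e^{\alpha g}$. By the KKT conditions, $\nu^+$ minimizes $\mathrm{KL}(\cdot\|\tilde\nu)$ over distributions with entries at least $\Delta$. The Pythagorean inequality (Csiszár, 1975) gives
$$
\mathrm{KL}(u\|\nu^+)\le\mathrm{KL}(u\|\tilde\nu)=\mathrm{KL}(u\|\nu)-\alpha\langle u,g\rangle+\log\langle\nu,e^{\alpha g}\rangle.
$$
Apply Hoeffding's lemma to the last term. ∎

**Lemma 3.** *Consider a null instance and a family indexed by a random $z$, with sets $\mathcal O_z\subseteq\Pi$. Suppose that:*

- *outside $\mathcal O_z$, exact queries to instance $z$ and to the null instance have the same answers;*
- *every $\epsilon$-PO policy of instance $z$ lies in $\mathcal O_z$;*
- *each fixed policy lies in $\mathcal O_z$ with probability at most $q$.*

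*Then an algorithm with $N$ exact queries succeeds with probability at most $(N+1)q$.*

*Proof.* Fix the algorithm's randomness and run it on the null instance. With probability at least $1-(N+1)q$, its queries and output all avoid $\mathcal O_z$. It then behaves identically on instance $z$ and fails. ∎

## C Proof of Proposition 1

All norms are $\ell_1$ norms. Write $d=d_\pi$, $d'=d_{\pi'}$, $p=p_\pi$, $p'=p_{\pi'}$ and $\delta=d'-d$.

By (8) and Pinsker's inequality, $\|d'-d_{\pi,p'}\|\le\sqrt{2HK}$. By (7), $\|d_{\pi,p'}-d\|\le\theta\|\delta\|$. Hence
$$
\|\delta\|^2\le2JK.\tag{9}
$$
Using (8) again gives the stated $\Gamma$.

Write $up=\sum_xu(x)p(\cdot|x)$, and $(m\otimes\pi)(s,a)=m(s)\pi(a|s)$ for a vector $m$ on $\mathcal S$. On vectors $u\in\mathbb R^{\mathcal X}$ with zero sum, define
$$
\mathcal Tu=\gamma\big(up+d\,\partial\mathsf p(d)[u]\big)\otimes\pi.
$$
This operator preserves zero sums and has norm at most $\gamma(1+\ell_p)=1-(1-\theta)/H$. Thus $\|(I-\mathcal T)^{-1}\|\le H/(1-\theta)$. Differentiating (2) in a policy direction $v$ gives
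$$
\partial d_\pi[v]=(I-\mathcal T)^{-1}(d_{\mathcal S}\otimes v).\tag{10}
$$
Since $\|d_{\mathcal S}\otimes v_y\|\le2d(s)$ for $y=(s,a)$, the chain rule gives the stated $L_r$ and $L_p$.

Next, note that $d'_{\mathcal S}\otimes(\pi'-\pi)=d_{\mathcal S}\otimes\xi$. Subtracting the flow equations therefore yields
$$
\delta=d_{\mathcal S}\otimes\xi+\mathcal T\delta+e,\qquad e=\gamma\Big(\delta(p'-p)+d\big(p'-p-\partial\mathsf p(d)[\delta]\big)\Big)\otimes\pi.
$$
The vector $e$ has zero sum and norm at most $\gamma(\ell_p+\sigma_p/2)\|\delta\|^2$. By (10),
$$
\|\delta-\partial d_\pi[\xi]\|=\|(I-\mathcal T)^{-1}e\|\le\tfrac c2\|\delta\|^2.
$$
Finally,
$$
\mathcal Rr(x)=\big(\mathsf r_x(d')-\mathsf r_x(d)-\partial\mathsf r_x(d)[\delta]\big)+\partial\mathsf r_x(d)\big[\delta-\partial d_\pi[\xi]\big].
$$
The first term is the Taylor remainder, and the second has size at most $\frac12c\ell_r\|\delta\|^2$. With (9), this gives $\kappa_r$ and $\kappa_-$. The same decomposition for $\mathsf p_x$ gives $\kappa_p$. ∎

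## D Proof of Proposition 2

Let $v=\|\pi'-\pi\|_2$ and $C=H(\sqrt A+\gamma\epsilon_p\sqrt S)$. Any vector $u$ with zero sum satisfies $\|u\|_\infty\le\|u\|_1/2$ and $\|u\|_2^2\le\|u\|_1^2/2$. Pinsker's inequality and (7) therefore give
$$
v^2\le K/D,\qquad \|(d_{\pi'}-d_\pi)_{\mathcal S}\|_1\le Cv,\qquad \|\xi-(\pi'-\pi)\|_2\le\frac{Cv^2}{2D}.
$$
Split $\mathcal Rf$ into the Euclidean Taylor remainder and $\partial f(\pi)[\pi'-\pi-\xi]$. This shows that we may take
$$
\kappa_r=\kappa_-=\frac{S_r}{2D}+\frac{\epsilon_rC}{2D^2},\qquad \kappa_p=\frac{S\,S_p}{4D}+\frac{\sqrt S\,\epsilon_pC}{4D^2}.
$$
Since $\|v_y\|_2\le\sqrt2$, we may take $L_r=\sqrt2\epsilon_r/D$ and $L_p=\sqrt{2S}\epsilon_p/(2D)$. The chain rule and $\mathrm{KL}\le\chi^2$ give
$$
\mathrm{KL}(d_{\pi'}\|d_\pi)\le K+\frac{C^2v^2}{2D}.
$$
As $C^2\ge2$, we may take $\Gamma=C^2/D^2$.

Multiplying (3) by $(1-\gamma)/D$ gives
$$
\lambda\ge\frac{6\gamma SB}{D^2}(\epsilon_pC+S_p)+\frac{S_r+4\epsilon_rC}{D^3}.
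$$
A term-by-term comparison shows that $\kappa_r+\gamma B\kappa_p\le\lambda/2$. Since $D\le1/S$, it also shows that
$$
\sqrt\Gamma L=\frac{\sqrt2\,\epsilon_rC}{D^2}+\frac{\gamma B\sqrt{2S}\,\epsilon_pC}{2D^2}\le\frac{\sqrt2\,\lambda}{4\sqrt S}.
$$
Hence $\mu\ge\lambda/2$ and $\Lambda\le1/(2S)$. ∎

## E Proof of Theorem 1

If $u$ has zero sum, then $|\langle u,V_\pi\rangle|\le B\|u\|_1/2$. Both $\mathcal N_yp(\cdot|x)$ and $\mathcal Rp(\cdot|x)$ have zero sum. Hence $|W^x_\pi(y)|\le L$ and
$$
-(\kappa_-+\gamma B\kappa_p)K\le\mathcal Rf_{\pi,x}\le(\kappa_r+\gamma B\kappa_p)K=(\lambda-\mu)K.\tag{11}
$$
Multiply the flow equation for $d'=d_{\pi'}$ by $V_\pi$ and sum over states. This gives
$$
F(\pi)=(1-\gamma)\langle\rho,V_\pi\rangle=\sum_{x=(s,a)}d'(x)\big[V_\pi(s)-\gamma\langle p_{\pi'}(\cdot|x),V_\pi\rangle\big].
$$
Subtracting this from the definition of $F(\pi')$, we obtain
$$
F(\pi')-F(\pi)=\sum_{s,a}d'(s,a)\big[Q_\pi(s,a)-V_\pi(s)\big]-\lambda K+\sum_xd'(x)\big[f_{\pi,x}(\pi')-f_{\pi,x}(\pi)\big].
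$$
The first sum equals $\sum_sd'(s)\langle\pi'_s-\pi_s,Q_\pi(s,\cdot)\rangle$. Since $\sum_a\pi(a|s)v_{(s,a)}=0$, we have $\langle\pi_s,W^x_\pi(s,\cdot)\rangle=0$. Thus (4) and (11) give
$$
f_{\pi,x}(\pi')-f_{\pi,x}(\pi)\le\sum_sd'(s)\langle\pi'_s-\pi_s,W^x_\pi(s,\cdot)\rangle+(\lambda-\mu)K.
$$
Averaging over $x\sim d'$ proves (5). ∎

## F Proof of Proposition 3

Let $\tau=\min\{1/2,\ \zeta\Delta/(4(\lambda+\kappa_-))\}$. For $y=(s,a)$, put $\pi^y=\pi+\tau v_y\in\Pi_{\Delta/2}$. The bound $\mathrm{KL}\le\chi^2$ gives $K(\pi^y\|\pi)\le d_{\pi^y}(s)\tau^2/\Delta$. By (11), $|\mathcal Rf_{\pi,x}|\le(\lambda+\kappa_-)K$. Applying (4) with $\pi'=\pi^y$ gives
$$
\left|\frac{f_{\pi,x}(\pi^y)-f_{\pi,x}(\pi)}{\tau\,d_{\pi^y}(s)}-W^x_\pi(y)\right|\le\frac{(\lambda+\kappa_-)\tau}{\Delta}\le\frac\zeta4.\tag{12}
$$

Deploy $\pi$ and all the $\pi^y$. Under each of them, every pair has probability at least $D\Delta/2$. Put $\omega=\zeta\tau D^2/(24HG)$, and draw
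$$
O\Big(\frac{S^2}{D\Delta\omega^2}\log\frac{SA}{\omega}\Big)
$$
samples per deployment. By the Chernoff and Hoeffding bounds, with probability at least $1-\omega$, all empirical rewards, state frequencies and transition rows (in $\ell_1$) have error at most $\omega$. Work on this event.

Let $\widehat V$ solve the linear Bellman equation for $\pi$ in its empirical environment. Subtracting the true equation, and using $1+\gamma B\le B$, gives $\|\widehat V-V_\pi\|_\infty\le HB\omega$. For every deployed $\pi'$ and every $x'$, the plug-in estimate of $f_{\pi,x'}(\pi')\in[0,B]$ thus has error at most
$$
\omega+\gamma B\omega+\gamma HB\omega\le HB\omega.
$$
Taking $\pi'=\pi$ and subtracting the known term $\lambda\log\pi$ estimates $Q_\pi$ to within $\zeta/2$. The plug-in estimate of the quotient in (12) has error at most
$$
\frac{4HB\omega}{\tau D}+\frac{2B\omega}{\tau D^2}\le\frac\zeta4,
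$$
so it is within $\zeta/2$ of $W^x_\pi(y)$.

Clip the estimates to $[0,G]$ and $[-L,L]$, which contain the true values, and set any undefined estimate to zero. The failure event adds at most $2G\omega\le\zeta/2$ to each expected error. Since $H,\lambda\le G$ and $1/\Delta\le2AG/\zeta$, the cost is polynomial as claimed. ∎

## G Proof of Theorem 2

**Step 1: A comparator in $\Pi_\Delta$.** Let $\pi^*$ be PO, let $u$ be the uniform policy, and put
$$
\pi^\dagger=(1-A\Delta)\pi^*+A\Delta u\in\Pi_\Delta.
$$
Apply (5) with $\pi=\pi^\dagger$ and $\pi'=\pi^*$, so that $\pi'-\pi=A\Delta(\pi^*-u)$.

The numbers $\pi^*(a|s)-1/A$ and $\log(A\pi^\dagger(a|s))$ have the same sign. Hence the term $-\lambda\log\pi^\dagger$ in $Q_{\pi^\dagger}$ contributes at most zero. The rest of the vector in (5) has entries in $[-L,B+L]$. Since $\mu>0$,
$$
F^*-F(\pi^\dagger)\le A\Delta(B+2L)=\zeta.\tag{13}
$$

**Step 2: The ideal run converges.** Let $\mathbb P$ be the law of the record $(b_t,x_t,\widehat Q_t,\widehat W_t)_{t\le T}$ of one run, with $x_t$ a dummy symbol when $b_t=0$. Let $\widetilde{\mathbb P}$ be its law when the algorithm draws $x_t$ from $d^\dagger=d_{\pi^\dagger}$ and is otherwise unchanged. In particular, both runs form their estimates from the same kinds of real deployments. Define
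$$
\Phi_t=K(\pi^\dagger\|\pi_t),\qquad \delta_t=F^*-F(\pi_t)\ge0.
$$
Let $\widetilde{\mathbb E}_t$ denote expectation in the ideal run, given the record before iteration $t$. Proposition 3 gives
$$
\big\|\widetilde{\mathbb E}_tg_t-Q_{\pi_t}-\mathbb E_{x\sim d^\dagger}W^x_{\pi_t}\big\|_\infty\le2\zeta.
$$
Also,
$$
\widetilde{\mathbb E}_t(\max g_t-\min g_t)^2\le\widetilde{\mathbb E}_t(G+2Lb_t/\beta)^2=G^2+4GL+4L^2/\beta\le9G^2.
$$
Apply Lemma 2 at each state and average with weights $d^\dagger(s)$. Then use (5) with $\pi'=\pi^\dagger$. The estimation error costs at most $4\zeta$ in the inner product, and (13) costs another $\zeta$. We obtain
$$
\widetilde{\mathbb E}_t\Phi_{t+1}\le(1-\alpha_t\mu)\Phi_t-\alpha_t(\delta_t-5\zeta)+\tfrac98\alpha_t^2G^2.
$$
Here $1-\alpha_t\mu=(t-1)/(t+1)$. Multiplying by $t(t+1)$ and summing gives, for $t\le T$,
$$
t(t+1)\,\widetilde{\mathbb E}\Phi_{t+1}+\frac2\mu\sum_{j=1}^tj\,\widetilde{\mathbb E}\delta_j\le\frac{5\zeta\,t(t+1)}\mu+\frac{9G^2t}{2\mu^2}.\tag{14}
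$$
Taking $t=T$ and using (6),
$$
\widetilde{\mathbb E}\min_{j\le T}\delta_j\le5\zeta+\frac{9G^2}{2\mu(T+1)}\le\frac\epsilon4.
$$
By Markov's inequality, the event $\mathcal E=\{\min_{j\le T}\delta_j\le\epsilon/2\}$ has $\widetilde{\mathbb P}(\mathcal E)\ge1/2$.

**Step 3: The two runs are close in relative entropy.** For $2\le t\le T$, (14) gives
$$
\widetilde{\mathbb E}\Phi_t\le\frac{5\zeta}\mu+\frac{9G^2}{2\mu^2t}.
$$
We have $G\ge1$ and $G\ge\mu\log(200A)$. It follows that $T\ge100$ and $\Phi_1\le\log A\le G^2/(2\mu^2)$. Also, (6) gives $5\zeta(T-1)/\mu\le G^2/(2\mu^2)$. Hence
$$
\sum_{t=1}^T\widetilde{\mathbb E}\Phi_t\le\frac{G^2}{\mu^2}\Big(1+\frac92\log T\Big)\le\frac{5G^2}{\mu^2}\log T.
$$
The only conditional law that differs between the runs is that of $x_t$ when $b_t=1$. The chain rule and Assumption 1 therefore give
$$
\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)=\beta\sum_{t=1}^T\widetilde{\mathbb E}\,\mathrm{KL}(d^\dagger\|d_{\pi_t})\le\beta\Gamma\sum_{t=1}^T\widetilde{\mathbb E}\Phi_t\le5\Lambda\log T.
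$$

**Step 4: A real run succeeds often enough.** By data processing,
$$
5\Lambda\log T\ge\mathrm{kl}\big(\widetilde{\mathbb P}(\mathcal E)\,\|\,\mathbb P(\mathcal E)\big)\ge\tfrac12\log\frac1{\mathbb P(\mathcal E)}-\log2.
$$
Thus $\mathbb P(\mathcal E)\ge\frac14T^{-10\Lambda}$. With probability at least $1-\eta/2$, one of the $R$ runs contains an $\epsilon/2$-PO iterate.

In the output step, each observation lies in $[0,G]$ and has mean $F(\pi_t)$. By Hoeffding's inequality, all averages are accurate to $\epsilon/4$ with probability at least $1-\eta/2$. On both events, the output is $\epsilon$-PO. The cost follows from Proposition 3 and (6). ∎

## H Proof of Corollary 1

Write $F_\lambda$ to display the coefficient. Run Algorithm 1 with $\lambda'=\lambda_c+\epsilon/(2\log A)$ and accuracy $\epsilon/2$, assuming $\epsilon<1$ without loss of generality. Assumptions 1–3 do not involve $\lambda$, so Theorem 2 applies. For every policy,
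$$
0\le F_{\lambda'}-F_\lambda\le(\lambda'-\lambda)\log A.
$$
The output therefore has $F_\lambda$-suboptimality at most $\epsilon/2+(\lambda'-\lambda)\log A=(\lambda_c-\lambda)\log A+\epsilon$. ∎

## I Proof of Theorem 3

### I.1 The Hidden Response

Choose $1/A<t_0<t_1<1$. Let $w=\operatorname{logit}t_1-\operatorname{logit}t_0$, where $\operatorname{logit}t=\log\frac t{1-t}$. Define $\phi\in C^1[0,1]$ by
$$
\phi(0)=0,\qquad \phi'(t)=\big(w-|\operatorname{logit}t-\operatorname{logit}t_1|\big)_+.
$$
We use the identity $\mathrm{kl}(t'\|t)=\int_t^{t'}(\operatorname{logit}u-\operatorname{logit}t)\,du$. It gives
$$
\phi=0\text{ on }[0,t_0],\qquad \phi(t_1)=\mathrm{kl}(t_1\|t_0),\qquad 0\le\phi'\le w,\qquad 0\le\phi\le\min\{w,\log A\}.
$$
Since $\phi'$ is 1-Lipschitz as a function of the logit, it also gives
$$
|\phi(t')-\phi(t)-\phi'(t)(t'-t)|\le\mathrm{kl}(t'\|t).
$$

Each construction has *main states* $1,\dots,n$ and a uniformly random $z\in\mathcal A^n$. Put
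$$
t_z(\pi)=\frac1n\sum_{i=1}^n\pi(z_i|i),\qquad \phi_z=\phi\circ t_z,\qquad \mathcal O_z=\{\pi:t_z(\pi)\ge t_0\}.
$$
The null instance replaces $\phi$ by zero. By Hoeffding's inequality, a fixed policy lies in $\mathcal O_z$ with probability at most $e^{-2n(t_0-1/A)^2}$. By Lemma 3, it remains to verify the assumptions and to exhibit a policy that beats the null optimum by more than $\epsilon$. All choices below are independent of $n$.

Suppose every policy gives each main state the same occupancy $M/n$. Then $\xi_i=\pi'_i-\pi_i$ on those states. Data processing and convexity give $\mathrm{kl}(t_z(\pi')\|t_z(\pi))\le K/M$. Consequently,
$$
|\mathcal R\phi_z|\le K/M,\qquad |\mathcal N_y\phi_z|\le w/M,\qquad |\phi_z(\pi')-\phi_z(\pi)|\le w\sqrt{K/(2M)}.\tag{15}
$$
The *planted policy with agreement $t$* plays $z_i$ with probability $t$ at state $i$ and splits the rest evenly. Its entropy there is $\log A-\mathrm{kl}(t\|1/A)$.

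### I.2 Part (a)

Fix a small $m\in(0,1/4)$, and put
$$
M=\frac1{1+2\gamma Hm},\qquad a_p=M\kappa_p,\qquad a_r=(1-m)M\kappa_r.
$$
Add absorbing states $\top$ and $\bot$, with rewards $1$ and $0$. The initial distribution is uniform on the main states. From a main state, under any action, the next state is

- $\top$ with probability $m+a_p\phi_z(\pi)$;
- $\bot$ with probability $m-a_p\phi_z(\pi)$;
- a uniform main state with probability $1-2m$.

The reward at every main state is $\frac12h(\pi)+a_r\phi_z(\pi)$, where $h(\pi)=\pi(1|\bot)$.

Require $w$ to be small enough that $a_rw\le1/2$ and $a_pw\le m/2$. The instance is then valid, and (2) gives
$$
d_\pi(i)=M/n,\qquad d_\pi(\top)=\gamma HM(m+a_p\phi_z),\qquad d_\pi(\bot)=\gamma HM(m-a_p\phi_z).
$$
The last two quantities are at least $d_0=\gamma HMm/2$, which gives the required coverage.

**The assumptions hold.** Below, $C_m$ denotes constants that may depend on $m,\gamma,\kappa_p$, but not on $w$ or $n$. By (15), the transition curvature is at most $\kappa_p$. We may take $L_p=\kappa_pw$ and $L_r=\kappa_rw+1/(2d_0)$.

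By (15) again, the occupancies of $\top$ and $\bot$ change by at most $C_mw\sqrt K$ between $\pi$ and $\pi'$. Pinsker's inequality gives $|h(\pi')-h(\pi)|\le\sqrt{K/(2d_0)}$. Therefore
$$
|\mathcal Rh|=\Big|1-\frac{d_{\pi'}(\bot)}{d_\pi(\bot)}\Big|\,|h(\pi')-h(\pi)|\le C_mwK,
$$
and so $|\mathcal Rr(x)|\le((1-m)\kappa_r+C_mw)K$. The chain rule and $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(d_{\pi'}\|d_\pi)\le(1+C_mw^2)K$. Since $\kappa_r>0$, all the required bounds hold once $w$ is small enough in terms of $m$.

**The planted policy wins.** Writing $\mathrm{Ent}$ for entropy, we have
$$
F(\pi)=M\Big[\frac h2+a_r\phi_z+\frac\lambda n\sum_i\mathrm{Ent}(\pi_i)\Big]+d_\pi(\top)\big[1+\lambda\,\mathrm{Ent}(\pi_\top)\big]+d_\pi(\bot)\,\lambda\,\mathrm{Ent}(\pi_\bot).
$$
One null optimum is uniform at all states except $\bot$. At $\bot$ it uses a maximizer $\nu_m$ of $\frac12\nu(1)+\gamma Hm\lambda\,\mathrm{Ent}(\nu)$. Comparison with the point mass at action 1 gives $1-\nu_m(1)\le2\gamma Hm\lambda\log A$. Thus $\mathrm{Ent}(\nu_m)\to0$ as $m\to0$.

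On the main states, replace this policy by the planted policy with agreement $t_1$. In instance $z$, the result exceeds the null optimal value by
$$
M\big[\Theta_m\,\mathrm{kl}(t_1\|t_0)-\lambda\,\mathrm{kl}(t_1\|1/A)\big],\tag{16}
$$
where
$$
\Theta_m=a_r+\gamma Ha_p\big(1+\lambda\log A-\lambda\,\mathrm{Ent}(\nu_m)\big).
$$
As $m\to0$, we have $\Theta_m\to\kappa_r+\gamma B\kappa_p=\lambda-\mu>\lambda$.

First fix $m$ with $\Theta_m>\lambda$. Next choose $t_1$ so close to $1/A$ that every $t_0\in(1/A,t_1)$ gives an admissible $w$. Finally choose $t_0$ so close to $1/A$ that (16) is positive. Take $\epsilon$ to be half of (16).

### I.3 Part (b)

Here $\lambda_c=\kappa_r$. Use only the main states, with uniform initial distribution and uniform transitions. Set $r_\pi(x)=\kappa_r\phi_z(\pi)\in[0,1]$. By (15) with $M=1$, the assumptions hold with $L_r=\kappa_rw$, $L_p=0$ and $\Gamma=1$.

The null optimal value is $\lambda\log A$. The planted policy with agreement $t_1$ exceeds it by
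$$
\kappa_r\,\mathrm{kl}(t_1\|t_0)-\lambda\,\mathrm{kl}(t_1\|1/A).
$$
This tends to $(\kappa_r-\lambda)\log A$ as $t_0\downarrow1/A$ and $t_1\uparrow1$.

### I.4 Part (c)

Choose $m\in(0,1)$ with $(1-m)^2\sigma_r>(1-\gamma)\lambda$. Action $a$ at main state $i$ leads to an absorbing state $s_{i,a}$. Set $\rho(i)=(1-m)/n$ and $\rho(s_{i,a})=m/(2n)$, which gives coverage of order $1/n$.

Let $Z\subset\mathcal X$ consist of the pairs $(i,z_i)$ and all pairs at the states $s_{i,z_i}$. Then
$$
d_\pi(Z)=(1-m)t_z(\pi)+m/2.
$$
Define $\mathsf r_x(d)=(1-m)\sigma_r\phi(d(Z))$. Since $t_0>1/2$, this reward and its derivative vanish outside $\mathcal O_z$.

Write $t_1=1/2+u$. For small $u$, the support of $\phi'$ is close to $1/2$, so $\phi'$ is $4/(1-m)$-Lipschitz. Since $|d'(Z)-d(Z)|\le\|d'-d\|_1/2$, the Taylor remainder of $\mathsf r_x$ has size at most $\frac{\sigma_r}2\|d'-d\|_1^2$. For small $u$, the reward also lies in $[0,1]$ and is $\ell_r$-Lipschitz.

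Use the planted policy with agreement $1/2+u/(1-m)$, and play uniformly elsewhere. The main states have total occupancy $(1-\gamma)(1-m)$. As $t_0\downarrow1/2$, the gain over the null optimum therefore tends to
$$
2u^2\Big[(1-m)\sigma_r-\frac{(1-\gamma)\lambda}{1-m}\Big]+O(u^4).
$$
This is positive for small $u$. ∎

## J Proof of Theorem 4

Use states $1,\dots,k$ and actions $\pm1$, with uniform initial distribution and uniform transitions. Then $D=1/k$ and $\Gamma=1$. Describe a policy by $b\in[-1,1]^k$, where $b_i=\pi(+1|i)-\pi(-1|i)$.

Let $U$ be the Sylvester Hadamard matrix divided by $\sqrt k$. It is symmetric and orthogonal with trace zero, so its $+1$ eigenspace has dimension $k/2$. Define $w,\varrho>0$ and $\Psi$ by
$$
w^2=\frac{64k\epsilon}\lambda\le2^{-7},\qquad \varrho^4=\frac{w^2}8,\qquad \Psi(v)=\frac{(w^2-\|v\|_2^2)_+^2}{8w^2}.
$$
Inside the ball of radius $w$, the Hessian of $\Psi$ has eigenvalues in $[-1/2,1]$. Hence $\nabla\Psi$ is 1-Lipschitz and has norm at most $w$.

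Take a maximal $2w$-separated set $\mathcal Z$ in the ball of radius $\varrho$ of the $+1$ eigenspace. By comparing volumes,
$$
|\mathcal Z|\ge\Big(\frac\varrho{2w}\Big)^{k/2}=\Big(\frac\lambda{2^{13}k\epsilon}\Big)^{k/8}.
$$
For $z\in\mathcal Z$, set
$$
r_\pi(i,a)=\frac12+\frac\lambda2\,a\,(Ub)_i+\frac\lambda{2k}\Psi(b-z).
$$
These rewards lie in $[0,1]$, because $\lambda\sqrt k\le1/2$. The null instance omits the last term.

The natural derivatives have size at most $\lambda\sqrt k+\lambda w\le2\lambda\sqrt k$. Pinsker's inequality gives $K\ge\|b'-b\|_2^2/(2k)$. The affine part of the reward has no remainder, so $|\mathcal Rr(x)|\le\lambda K/2$. The stated constants are thus valid, with $\mu=\lambda/2$ and $\Lambda=16k$.

Let
$$
I(t)=\mathrm{kl}\Big(\frac{1+t}2\,\Big\|\,\frac12\Big)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)},
$$
so that $t^2/2\le I(t)\le t^2/2+t^4/4$ on $[-1,1]$. The objective is
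$$
F=\frac12+\lambda\log2+\frac\lambda k\Big[\frac12b^\top Ub-\sum_iI(b_i)+\frac12\Psi(b-z)\Big].
$$
Outside $\mathcal O_z=\{b:\|b-z\|_2<w\}$, the bracket is at most zero. At $b=z$, it is at least $-\varrho^4/4+w^2/16=w^2/32$, which contributes $2\epsilon$ to $F$. Every $\epsilon$-PO policy therefore lies in $\mathcal O_z$.

The sets $\mathcal O_z$ are disjoint. Lemma 3 with $q=1/|\mathcal Z|$ and $k/8=\Lambda/128$ completes the proof. ∎
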